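\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
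\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\kO}{\kappa_{\Omega^*}}
\newcommand{\kG}{\kappa_{\Gamma^*}}
\newcommand{\opn}[1]{|\!|\!|#1|\!|\!|_\infty}

\title{A Short Proof of Estimation and Selection Consistency
for Partial Correlation Networks Learned with ACCORD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ACCORD is a pseudolikelihood-based estimator of large partial correlation
networks. Its estimation and selection consistency were proved by Lee et al.\
with two separate arguments, one using empirical process theory and the other a
primal-dual witness obtained from Brouwer's fixed point theorem. We deduce both
results from two elementary facts. The rows of the estimator have bounded
$\ell_1$ norm, and the gradient of the population risk is exactly linear in the
error once the true row is suitably rescaled. The only probabilistic ingredient
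is a Chernoff bound for one entry of the sample covariance matrix. The proof is
self-contained and yields the original conclusions, with the original penalty
levels, under weaker hypotheses. In particular, the sample size needed for the
error bounds no longer involves the number of edges or the maximum degree.
\end{abstract}

\section{Introduction}\label{sec:intro}

Partial correlation networks help to separate direct associations between
molecular features from those induced by shared regulators. Such a network is the
support of a precision matrix, whose dimension in a multi-omics study can reach
several hundred thousand. The graphical lasso \cite{yuan,friedman} and CLIME
\cite{clime} are hard to compute at this size. Lee, Bang, Kim, Choi, Oh and Won
\cite{accord} therefore proposed ACCORD, an asymmetric variant of the CONCORD
estimator \cite{concord}, and computed it with up to a million variables.

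Their main statistical result is that ACCORD is consistent in high dimensions. It
has two parts: error bounds in the $\ell_1$ and Frobenius norms
\cite[Theorem~4.1]{accord}, and an entrywise error bound together with edge
selection under an irrepresentability condition \cite[Theorem~4.2]{accord}. Sign
consistency follows from the second part. Later work on ACCORD has addressed its
computation \cite{newton}, and the original proofs are the only ones known to us.

Simpler analyses are available for problems with a linear estimating equation.
Cai, Liu and Luo \cite{clime} bound the $\ell_1$ norm of each column of CLIME and
use the bound to replace the sample covariance by the population covariance. Wu,
Wang and Liu \cite{wu}, whose work is closest to our treatment of the first part,
obtain error bounds for a column-wise lasso with quadratic loss from a basic
inequality, without restricted strong convexity. They assume that the product of
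the penalty and the sparsity is small, and they do not consider selection. For the
lasso, van de Geer and B\"uhlmann \cite[Lemmas~6.1 and~6.2]{vdgb} exclude false
positives by taking a Schur complement in the optimality condition.

We borrow the replacement idea from \cite{clime} and the Schur complement from
\cite{vdgb}. Our contribution is to combine them with an identity
(Lemma~\ref{lem:linear}), which we have not seen elsewhere, that disposes of the
logarithmic term of ACCORD exactly. Both parts of the consistency theorem can then
be read off from the optimality condition of the estimator itself. No result of
the papers cited here is assumed in the proofs.

Section~\ref{sec:challenges} identifies what makes the existing proofs long.
Section~\ref{sec:accord} defines the estimator and states the two lemmas that
replace those steps. Section~\ref{sec:stat} states the theorems and checks that
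they contain those of \cite{accord}, and Section~\ref{sec:disc} concludes. All
proofs are in Appendix~\ref{sec:proofs}.

\section{Challenges}\label{sec:challenges}

The first difficulty is that the curvature of the empirical risk is random. To
bound the estimation error, Lee et al.\ prove restricted strong convexity, a lower
bound on this curvature that holds uniformly over a cone. Their argument uses
truncation, symmetrization, the Ledoux--Talagrand contraction inequality, a
maximal inequality, the functional Hoeffding inequality and peeling. It ends with
a general theorem on regularized $M$-estimators \cite[Theorem~9.19]{wainwright}.
This route needs a $(2+\eta)$-th moment bound in every direction, and a sample
size of order $\log p$ times the number of nonzero entries of the $p\times p$
precision matrix. Since the diagonal is counted, it needs $n\gtrsim p\log p$.

The second difficulty is that the optimality condition is nonlinear. For edge
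selection, Lee et al.\ adapt the analysis of the graphical lasso in \cite{rwry}.
They introduce an oracle problem on the true support, expand the nonlinear term in
a series, bound the remainder, and locate the oracle solution by Brouwer's
theorem. They then verify strict dual feasibility and invoke a separate uniqueness
theorem to identify the oracle solution with the estimator. This route needs
$n\gtrsim d^2\log p$, where $d$ is the largest number of nonzero entries in a row.

None of these steps appears below. Lemma~\ref{lem:l1} allows us to use the
curvature of the population risk, which is known, and Lemma~\ref{lem:linear}
linearizes its gradient with no remainder.

\section{The ACCORD Estimator}\label{sec:accord}

\subsection{Loss and estimator}

For a matrix $\bM=(m_{ij})$, the norms $\|\bM\|_1$, $\|\bM\|_F$ and
$\|\bM\|_\infty$ are entrywise, $\opn{\bM}=\max_i\sum_j|m_{ij}|$, and $\bM_D$ is
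the diagonal part. Let the rows of $\bX\in\mathbb{R}^{n\times p}$ be independent
copies of a zero-mean vector $X$ with positive definite covariance
$\bSigma^*={\bTheta^*}^{-1}$. Put $\bS=\bX^T\bX/n$ and $\bW=\bS-\bSigma^*$. For
$\lambda>0$, ACCORD estimates $\bOmega^*={\bTheta_D^*}^{-1/2}\bTheta^*$ by
\begin{equation}\label{eq:accord}
  \hat{\bOmega}\in\argmin_{\bOmega}
  \bigl\{-\log\det\bOmega_D+\tfrac12\tr(\bOmega^T\bOmega\bS)
  +\lambda\|\bOmega\|_1\bigr\},
\end{equation}
where $\bOmega$ ranges over all $p\times p$ matrices with positive diagonal. The
precision matrix is estimated by $\hat{\bTheta}=\hat{\bOmega}_D\hat{\bOmega}$. A
minimizer exists because the objective has compact sublevel sets. Our results hold
for every minimizer, so we need neither uniqueness nor a continuous distribution.

Let $S$ be the common support of $\bTheta^*$ and $\bOmega^*$, diagonal included,
and let $\hat S$ be the support of $\hat{\bOmega}$. Let $\bGamma^*$ be the Hessian
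at $\bOmega^*$ of the population risk
$-\log\det\bOmega_D+\frac12\tr(\bOmega^T\bOmega\bSigma^*)$. As in \cite{accord},
set
\[
  \kO=\opn{\bOmega^*},\qquad
  \kG=\opn{(\bGamma^*_{SS})^{-1}},\qquad
  \gamma_1=1/\min_i\omega^*_{ii}.
\]

\subsection{Reduction to the population risk}\label{sec:row}

Problem \eqref{eq:accord} separates over rows, as noted in \cite{accord,newton}.
Apart from the penalty on the diagonal entry, each row problem is the
reparameterized lasso of \cite{stadler}. Fix $i$, and let the column vectors $v$
and $w$ be the $i$-th rows of $\bOmega^*$ and $\hat{\bOmega}$. Write
\[
  a=v_i=\sqrt{\theta^*_{ii}},\qquad A=\{j:v_j\ne0\},\qquad B=\{j:v_j=0\}.
\]
Then $w$ minimizes $\ell(x)+\lambda\|x\|_1$ over $x_i>0$, where
$\ell(x)=-\log x_i+\frac12x^T\bS x$. We have $\nabla\ell(x)=g(x)+\bW x$, where
\[
  g(x)=\bSigma^*x-e_i/x_i
\]
is the population gradient and $e_i$ is the $i$-th coordinate vector. Since
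$v=\bTheta^*e_i/a$, we have $\bSigma^*v=e_i/a$, that is, $g(v)=0$. The
Karush--Kuhn--Tucker (KKT) condition for $w$ reads
\begin{equation}\label{eq:kkt}
  g(w)=-\lambda z-\xi,\qquad \xi:=\bW w,
\end{equation}
where $|z_j|\le1$ and $z_jw_j=|w_j|$ for all $j$. The basic inequality familiar
from the lasso shows that $\xi$ is small, before anything is known about $w-v$.

\begin{lemma}[Size of the estimator]\label{lem:l1}
If $\lambda\ge2\kO\|\bW\|_\infty$, then $\|w\|_1\le3\kO$ and hence
$\|\xi\|_\infty\le3\kO\|\bW\|_\infty$.
\end{lemma}

\subsection{Exact linearization}

The population risk also separates over rows. Thus, with the coordinates ordered
by rows, $\bGamma^*$ is block diagonal, and its $i$-th block is the Jacobian of
$g$ at $v$,
\[
  \bH=\bSigma^*+e_ie_i^T/a^2.
\]
This matrix is positive definite, and $\opn{\bH_{AA}^{-1}}\le\kG$. Consequently,
\begin{equation}\label{eq:inverse}
  \|x\|_\infty\le\kG\|(\bH x)_A\|_\infty\qquad\text{whenever }x_B=0.
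\end{equation}
In particular, the true row satisfies
\begin{equation}\label{eq:v}
  \bH v=2e_i/a,\qquad a\le\|v\|_\infty\le2\kG/a.
\end{equation}
The approximation $g(x)\approx\bH(x-v)$ errs only in coordinate $i$. By
\eqref{eq:v}, an error in that coordinate can be absorbed by rescaling $v$.

\begin{lemma}[Exact linearization]\label{lem:linear}
For $x\in\mathbb{R}^p$ with $x_i>0$, let $c=\frac12(x_i/a+a/x_i)$ and $u=x-cv$.
Then
\[
  g(x)=\bH u,\qquad c=\sqrt{1+u_i^2/a^2},\qquad
  \|x-v\|_\infty\le\|u\|_\infty+\gamma_1^3\kG\|u\|_\infty^2.
\]
\end{lemma}

\section{Statistical Properties}\label{sec:stat}

Throughout this section, each $U_j=X_j/\sqrt{\Sigma^*_{jj}}$ is sub-Gaussian with
parameter $\sigma$, meaning that $\E e^{tU_j}\le e^{\sigma^2t^2/2}$ for all real
$t$. Put $M=\max_j\Sigma^*_{jj}$ and $K=(1+4\sigma^2)M$. Randomness enters only
through the following standard bound, a version of \cite[Lemma~1]{rwry}.

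\begin{lemma}[Entrywise deviation]\label{lem:tail}
For $0<s\le1$, we have $\Pr(\|\bW\|_\infty>Ks)\le2p^2e^{-ns^2/2}$.
\end{lemma}

\subsection{Estimation error bounds}

\begin{theorem}\label{thm:l2}
Let $\mu>0$ be a lower bound on the eigenvalues of $\bSigma^*$. Suppose that
$p\ge2$ and $n\ge8\log p$, and take $\lambda=64K\kO\sqrt{n^{-1}\log p}$. Then,
with probability at least $1-2p^{-2}$,
\[
  \|\hat{\bOmega}-\bOmega^*\|_1\le2\mu^{-1}\lambda|S|
  \qquad\text{and}\qquad
  \|\hat{\bOmega}-\bOmega^*\|_F\le2\mu^{-1}\lambda\sqrt{|S|}.
\]
\end{theorem}

\begin{remark}
Theorem~4.1 of \cite{accord} has the same $\lambda$ and the same eigenvalue
hypothesis, and it also assumes $(2+\eta)$-th moment bounds. It asserts that, for
suitable positive constants $\kappa,c_0,c_1,c_2$, the two errors are at most
$16\kappa^{-1}\lambda|S|$ and $4\kappa^{-1}\lambda\sqrt{|S|}$ with probability at
least $1-c_1e^{-c_2n}-4p^{-2}$ when
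$n>\max\{64c_0^2\kappa^{-2}|S|,1/16\}\log p$. This is vacuous for $p=1$. For
$p\ge2$ it follows from Theorem~\ref{thm:l2} with $\kappa=\mu/4$, which is the
value in their proof, any $c_0\ge\kappa$, and any $c_1,c_2>0$.
\end{remark}

\subsection{Edge selection and sign consistency}

\begin{assumption}[Irrepresentability]\label{assm:irr}
For some $\alpha\in(0,1]$,
$\opn{\bGamma^*_{S^cS}(\bGamma^*_{SS})^{-1}}\le1-\alpha$.
\end{assumption}

For $\tau>2$, define
\begin{equation}\label{eq:param}
\begin{gathered}
  \epsilon=8\sqrt2\,K\sqrt{(\tau\log p+\log4)/n},\qquad
  \lambda=10\kO\epsilon/\alpha,\\
  r=3\kG(\lambda+\kO\epsilon)=3\kG\kO(1+10/\alpha)\epsilon.
\end{gathered}
\end{equation}
These are exactly the penalty $\lambda$ and the error bound $r$ of
\cite[Theorem~4.2]{accord}.

\begin{theorem}\label{thm:linf}
Suppose that Assumption~\ref{assm:irr} holds, that $\lambda$ is given by
\eqref{eq:param}, and that $n$ is large enough for
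\begin{equation}\label{eq:n}
  \gamma_1^3\kG\,r\le1/6.
\end{equation}
Then, with probability at least $1-p^{-(\tau-2)}$,
\begin{enumerate}[label=(\alph*)]
\item $\|\hat{\bOmega}-\bOmega^*\|_\infty\le r$ and
  $\|\hat{\bTheta}-\bTheta^*\|_\infty
  \le(7/3)\kO\|\hat{\bOmega}-\bOmega^*\|_\infty$;
\item $\{(i,j):|\omega^*_{ij}|>r\}\subset\hat S\subset S$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~4.2 of \cite{accord} reaches the same conclusions for
$n>128(1+\sigma^2)^2M^2\delta^{-2}(\tau\log p+\log4)$. There $\delta$ is the
minimum of several quantities, one of which is
$2/\{27\gamma_1^3\kG^2\kO(1+10/\alpha)^2\}$. As $1+4\sigma^2\le4(1+\sigma^2)$,
their condition gives $\epsilon<4\delta$, and so
\[
  \gamma_1^3\kG\,r<\frac{8}{9(1+10/\alpha)}\le\frac{8}{99}<\frac16.
\]
Hence Theorem~\ref{thm:linf} contains theirs. With the other quantities fixed,
\eqref{eq:n} asks for $n\gtrsim\tau\log p$ in place of $n\gtrsim d^2\tau\log p$.
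\end{remark}

The two consequences drawn in \cite{accord} also follow. Let
$\omega_{\min}=\min_{(i,j)\in S}|\omega^*_{ij}|$. For $0\le\phi\le1$, the
bias-corrected estimator $\breve{\bOmega}$ solves \eqref{eq:accord} with
$\phi\lambda$ in place of $\lambda$, over matrices that vanish outside $\hat S$.

\begin{corollary}\label{cor:sign}
In the setting of Theorem~\ref{thm:linf}, suppose also that $r<\omega_{\min}$.
Then, with probability at least $1-p^{-(\tau-2)}$, we have
$\|\breve{\bOmega}-\bOmega^*\|_\infty\le r$ and
$\sign(\hat\omega_{ij})=\sign(\breve\omega_{ij})=\sign(\omega^*_{ij})$ for all
$(i,j)$.
\end{corollary}

\begin{remark}
The sample size in \cite[Theorem~4.3]{accord} forces $r<\omega_{\min}/2$, so that
theorem is covered. For $\breve{\bOmega}$, our bound $r$ is the one derived in the
proof of their corollary, whose printed statement omits the factor $\kG$. Since
$\omega_{\min}\le\kO/d$, the condition $r<\omega_{\min}$ still depends on $d$.
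\end{remark}

\section{Discussion}\label{sec:disc}

The penalty levels of \cite{accord} are proportional to $\kO$ times a bound on
$\|\bW\|_\infty$. Such a penalty dominates the sampling error of the gradient on
the whole $\ell_1$ ball of radius $3\kO$, and the rows of the estimator lie in
that ball. For this reason the curvature of the empirical risk never has to be
bounded below.

Once $\|\bW\|_\infty\le\epsilon$ is known, the proofs of Theorem~\ref{thm:linf}
and Corollary~\ref{cor:sign} are deterministic. They work for any $\epsilon>0$,
with $\lambda$ and $r$ defined from it by \eqref{eq:param}. The versions for
general and polynomial tails in the supplement of \cite{accord} therefore follow
by substituting the corresponding tail bound for Lemma~\ref{lem:tail}. The
convergence of algorithms for \eqref{eq:accord} is a separate matter, treated in
\cite{accord,newton} and not here.

\appendix
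\section{Proofs}\label{sec:proofs}

We use the notation of Section~\ref{sec:row} for an arbitrary row $i$. The events
on which we work do not depend on $i$.

\subsection{Proof of Theorem~\ref{thm:l2}}

Apply Lemma~\ref{lem:tail} with $s=\sqrt{8n^{-1}\log p}$. Since $6\sqrt8\le64$, we
have $6\kO\|\bW\|_\infty\le\lambda$ with probability at least $1-2p^{-2}$. On this
event Lemma~\ref{lem:l1} gives $\|\xi\|_\infty\le\lambda/2$.

Let $\Delta=w-v$. Because $g(v)=0$, we have
$g(w)=\bSigma^*\Delta+\Delta_ie_i/(aw_i)$, so that
$\Delta^Tg(w)\ge\mu\|\Delta\|_2^2$. Because $\Delta_B=w_B$, we have
$-z^T\Delta\le\|\Delta_A\|_1-\|\Delta_B\|_1=2\|\Delta_A\|_1-\|\Delta\|_1$. The
inner product of \eqref{eq:kkt} with $\Delta$ therefore gives
\[
  \mu\|\Delta\|_2^2+\tfrac{\lambda}{2}\|\Delta\|_1
  \le2\lambda\|\Delta_A\|_1
  \le2\lambda\sqrt{|A|}\,\|\Delta\|_2
  \le\mu\|\Delta\|_2^2+\lambda^2|A|/\mu.
\]
Comparing the first member with the third and with the fourth, we obtain
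\[
  \|\Delta\|_2^2\le4\lambda^2|A|/\mu^2,\qquad\|\Delta\|_1\le2\lambda|A|/\mu.
\]
Summing over the rows proves the theorem, as the sizes $|A|$ add up to $|S|$. \qed

\subsection{Proof of Theorem~\ref{thm:linf}}

\emph{The good event.}
By \eqref{eq:v}, $2\kG\ge a^2$. Moreover, $1/\gamma_1\le a\le\kO$ and
$a^2=\theta^*_{ii}\ge1/\Sigma^*_{ii}\ge1/M$. Hence \eqref{eq:n} implies
\begin{equation}\label{eq:small}
  r\le\frac{1}{3\gamma_1}\le\frac{\kO}{3},\qquad
  \epsilon\le\frac{r}{3\kG\kO}\le\frac{1}{9\kG}\le K.
\end{equation}
We may thus apply Lemma~\ref{lem:tail} with $s=\epsilon/(8K)$, for which
$ns^2/2=\tau\log p+\log4$. It shows that $\|\bW\|_\infty\le\epsilon$ with
probability at least $1-p^{-(\tau-2)}$. On this event, let $u=w-cv$ be as in
Lemma~\ref{lem:linear} with $x=w$. By Lemmas~\ref{lem:l1} and~\ref{lem:linear},
the KKT condition \eqref{eq:kkt} becomes
\begin{equation}\label{eq:linear}
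  y:=\bH u=-\lambda z-\xi,\qquad
  \|\xi\|_\infty\le3\kO\epsilon=0.3\,\alpha\lambda.
\end{equation}

\emph{No false edges.}
The Schur complement $\bQ=\bH_{BB}-\bH_{BA}\bH_{AA}^{-1}\bH_{AB}$ is positive
definite. Eliminating $u_A$ from $y=\bH u$ and using $u_B=w_B$, we get
$\bQ w_B=y_B-\bH_{BA}\bH_{AA}^{-1}y_A$. Since $\bGamma^*$ is block diagonal,
Assumption~\ref{assm:irr} gives $\opn{\bH_{BA}\bH_{AA}^{-1}}\le1-\alpha$. Together
with $w_B^Tz_B=\|w_B\|_1$ and \eqref{eq:linear}, this yields
\[
  0\le w_B^T\bQ w_B
  \le\bigl\{-\lambda+\|\xi\|_\infty+(1-\alpha)(\lambda+\|\xi\|_\infty)\bigr\}\|w_B\|_1
  \le-0.4\,\alpha\lambda\|w_B\|_1.
\]
Therefore $w_B=0$ in every row, which means that $\hat S\subset S$.

\emph{Entrywise error.}
Now $u_B=0$, so \eqref{eq:inverse} and \eqref{eq:linear} give
$\|u\|_\infty\le1.3\,\kG\lambda\le r/2$. By Lemma~\ref{lem:linear} and
\eqref{eq:n},
\begin{equation}\label{eq:final}
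  \|w-v\|_\infty\le r/2+\gamma_1^3\kG r^2/4\le r.
\end{equation}
In particular $w_j\ne0$ whenever $|v_j|>r$, which completes (b). Finally,
\[
  \hat\theta_{ij}-\theta^*_{ij}=w_iw_j-v_iv_j=w_i(w_j-v_j)+v_j(w_i-v_i).
\]
Here $|v_j|\le\kO$, and $0<w_i\le a+r\le4\kO/3$ by \eqref{eq:small}. This gives
the second bound in~(a). \qed

\subsection{Proof of Corollary~\ref{cor:sign}}

We stay on the event $\|\bW\|_\infty\le\epsilon$. Since $r<\omega_{\min}$, parts
(a) and (b) of Theorem~\ref{thm:linf} show that $\hat{\bOmega}$ has the correct
signs, and so $\hat S=S$.

Let $x$ be the $i$-th row of $\breve{\bOmega}$, and define $c$ and $u$ from $x$ as
in Lemma~\ref{lem:linear}. Then $u_B=0$ and $c\le1+\|u\|_\infty/a$. We also have
$a>r$ and $|A|\,r\le\kO$, whence
\[
  \|x\|_1\le c\,\kO+|A|\,\|u\|_\infty\le\kO(1+2\|u\|_\infty/r).
\]
The KKT condition for $x$ gives
$\|(\bH u)_A\|_\infty=\|g(x)_A\|_\infty\le\lambda+\epsilon\|x\|_1$. By
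\eqref{eq:inverse} and $r\ge33\kG\kO\epsilon$, it follows that
$\|u\|_\infty\le r/3+(2/33)\|u\|_\infty$. Thus $\|u\|_\infty\le r/2$, and
$\|x-v\|_\infty\le r<\omega_{\min}$ as in \eqref{eq:final}. Both claims about
$\breve{\bOmega}$ follow.

The refitted estimator exists even for $\phi=0$. Indeed, the minimizers for
$\phi>0$ lie in the compact subset $\{\|x-v\|_\infty\le r\}$ of $\{x_i>0\}$, and
any of their limit points as $\phi\downarrow0$ is a minimizer for $\phi=0$. \qed

\subsection{Proofs of technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:l1}]
We have $\nabla\ell(v)=\bW v$ and
$\|\bW v\|_\infty\le\kO\|\bW\|_\infty\le\lambda/2$. By the optimality of $w$ and
the convexity of $\ell$,
\[
  \lambda(\|w\|_1-\|v\|_1)\le\ell(v)-\ell(w)\le(v-w)^T\bW v
  \le\tfrac{\lambda}{2}(\|v\|_1+\|w\|_1).
\]
Hence $\|w\|_1\le3\|v\|_1\le3\kO$, and
$\|\xi\|_\infty\le\|\bW\|_\infty\|w\|_1$ gives the second claim.
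\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Put $t=x_i/a$, so that $2c=t+1/t$. By \eqref{eq:v},
\[
  \bH u=\bH x-c\bH v=\bSigma^*x+(t-2c)e_i/a=\bSigma^*x-e_i/x_i=g(x).
\]
Next, $u_i/a=t-c=(t-1/t)/2$, so $c^2=1+u_i^2/a^2$. It follows that
$0\le c-1\le u_i^2/(2a^2)$. Since $x-v=u+(c-1)v$, another use of \eqref{eq:v}
gives $\|x-v\|_\infty\le\|u\|_\infty+\kG u_i^2/a^3$, and $1/a\le\gamma_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
If $G$ is standard normal and independent of $X$, then
\[
  \E e^{U_j^2/(4\sigma^2)}=\E e^{GU_j/(\sqrt2\sigma)}\le\E e^{G^2/4}=\sqrt2.
\]
Fix $j,k$ and let $Y=U_jU_k/(4\sigma^2)$. As $|U_jU_k|\le(U_j^2+U_k^2)/2$, the
Cauchy--Schwarz inequality gives $\E e^{|Y|}\le\sqrt2<3/2$. For $|t|\le1$, the
exponential series then shows that
\[
  \E e^{tY}\le1+t\E Y+t^2(\E e^{|Y|}-1)\le e^{t\E Y+t^2/2}.
\]
By Chernoff's bound with $t=\pm s$, the mean $\bar Y$ of the $n$ copies of $Y$
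satisfies $\Pr(|\bar Y-\E Y|>s)\le2e^{-ns^2/2}$. Since
$|W_{jk}|\le4\sigma^2M|\bar Y-\E Y|\le K|\bar Y-\E Y|$, a union bound over the
$p^2$ entries completes the proof.
\end{proof}

\end{document}
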